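# On the Tractability of Agnostic Proper Learning for Gaussian Location Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting $k$ Gaussians to data that need not come from a Gaussian mixture takes few samples, but known algorithms with a constant-factor guarantee either spend time exponential in $k$ or return more than $k$ components. We show that neither concession is needed for univariate mixtures with a common, unknown variance. From $O(k/\varepsilon^2)$ samples of an arbitrary distribution, our algorithm returns at most $k$ components with total variation error $(5+\gamma)\mathrm{OPT}_k+\varepsilon$. For every fixed $\gamma>0$ it runs in time $\mathrm{poly}(k,1/\varepsilon)$, with no assumption on the means or weights. Its main step is a polynomial-time approximation scheme for compressing a given mixture to $k$ components. The analysis counts the sign changes of an optimal discriminator. This count shows that the nonconvex requirement of having $k$ components can be checked one gap at a time, each gap by its own linear program.

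## 1 Introduction

A Gaussian mixture summarizes data by a short list of locations and weights. The length of the list is often part of the answer, so one wants a *proper* learner, which returns no more components than requested. The model is rarely exact, so one also wants an *agnostic* learner, whose error is comparable to that of the best mixture.

These requirements have been hard to meet together, even on the line. Li and Schmidt (2017) meet both in time exponential in $k$. Liu, Li and Moitra (2022) obtain polynomial time, but lose polylogarithmic factors in the error and in the number of components. They conjecture that, for general univariate Gaussian mixtures, learning and model selection become computationally hard when no extra components are allowed.

In this paper we settle both problems for mixtures with a common variance: both take polynomial time. We do not decide the conjecture for unequal variances.

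We start from the analysis of GAN dynamics by Li, Mądry, Peebles and Schmidt (2018). They count the zeros of a combination of Gaussians to determine the shape of the optimal discriminator, and use that shape to show that a two-component generator cannot stall. We apply the same count to the optimal discriminator of a convex problem in which the generator may use any number of components. Each component it uses forces two more sign changes in the discriminator. These force sign changes in every competing generator, and so limit how many components there can be.

## 2 Agnostic Proper Learning

Let $\mathcal G_k$ consist of the mixtures $\sum_{i\le k}\pi_i\,\mathcal N(\mu_i,\sigma^2)$ with arbitrary means, weights and $\sigma>0$. For a distribution $P$ on $\mathbb R$, put
$$\mathrm{OPT}_k=\inf_{f\in\mathcal G_k}d_{\rm TV}(P,f).$$
Given samples from $P$, the learner must return $h\in\mathcal G_k$ with $d_{\rm TV}(P,h)\le O(\mathrm{OPT}_k)+\varepsilon$.

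### 2.1 Towards a polynomial dependence on $k$

Without a limit on the number of components, fitting a mixture of known variance is a convex problem. The difficulty is to compress the result. When $\mathrm{OPT}_k=0$, a compression step may magnify the error by $\mathrm{poly}(k)$, since more samples repair the loss. No number of samples reduces $\mathrm{OPT}_k$. The agnostic problem therefore turns on the following question:

> *Can a mixture be compressed to $k$ components in polynomial time, with error within a constant factor of the best possible?*

## 3 A Convex Model for Counting Components

Write $\phi_v$ for the density of $\mathcal N(0,v)$, $\phi=\phi_1$, and $|\rho|$ for the total absolute mass of a signed measure $\rho$. The letter $C$ denotes absolute constants that may change from line to line.

**Discriminators.** Let $\|\rho\|_{\mathcal A_k}=\sup_E|\rho(E)|$, where $E$ ranges over unions of at most $k$ intervals. The two-interval identity of Li et al. (2018) extends as follows.

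**Lemma 3.1.** *Let $f\in\mathcal G_k$, and let $g$ be a mixture of any finite number of Gaussians whose common variance is at least that of $f$. Then $d_{\rm TV}(f,g)=\|f-g\|_{\mathcal A_k}$.*

**Generators.** Suppose we must compress a mixture $g$ of $n\ge k$ unit-variance Gaussians. Fix $\gamma,\varepsilon\in(0,1/10]$ and a small absolute constant $c$, and set
$$\delta=(c\gamma\varepsilon/n)^2,\qquad L=\log(2/\delta)\ge 8,\qquad R=\sqrt{2L}.$$
We place means on a grid $\theta_i=i\eta$, $1\le i\le N$, with $\eta\in[\delta/2,\delta]$. Appendix A.2 shows that, at a cost of $O(\delta)$, we may assume $N\eta=O(nR)$ and $g=\phi*\nu_0$ for a probability vector $\nu_0$ on the grid. We identify vectors in $\mathbb R^N$ with measures on the grid.

Let $X$ be the set of multiples of $\eta$ within distance $R$ of $[\theta_1,\theta_N]$. Define
$$A=(\phi(x-\theta_i))_{x\in X,\,i\le N},\qquad \|v\|=\eta\sum_{x\in X}|v(x)|.$$
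The norm of $L^1(\mathbb R)$ is written $\|\cdot\|_1$.

**Bands.** A *band* is a pair $w=(w^-,w^+)$ of nonnegative functions on $X$. A vector $\nu$ *lies in the band* if
$$g-w^-\le A\nu\le g+w^+ .$$

**Witnesses.** Indices $0=t_0<t_1<\dots<t_{k'}<t_{k'+1}=N+1$ define $k'+1$ *gaps* $\{i:t_j<i<t_{j+1}\}$. A *$w$-witness* for a gap is a vector in the band $w$ that is nonpositive on the gap and nonnegative elsewhere. It need not be sparse, and its existence is a linear feasibility problem.

**Algorithm.** We will construct a family $\mathcal B$ of polynomially many bands. For a sequence $w_0,\dots,w_{k'}\in\mathcal B$, put $w_{-1}=0$ and
$$c^\pm=\sum_{j=0}^{k'}\big\|(w_j^\pm-w_{j-1}^\pm)_+\big\|. \tag{1}$$

1. By dynamic programming, choose $k'\le k$ indices and a sequence of bands such that gap $j$ has a $w_j$-witness, approximately minimizing $\max(c^-,c^+)$.
2. Let $w^\pm=\max_j w_j^\pm$ and solve
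$$\text{maximize }\nu(N)\quad\text{over all }\nu\ge0\text{ in the band }w. \tag{2}$$
3. Merge adjacent pairs of atoms, discard atoms far from the means of $g$, and normalize.

## 4 Sparse Generators vs. Gap Witnesses

Our main result is the following. Running times count arithmetic operations on the real inputs. All linear programs have rational data of polynomial bit length.

**Theorem 4.1.** *Let $\gamma,\varepsilon\in(0,1/10]$. There is an algorithm that draws $O(k/\varepsilon^2)$ samples from an arbitrary distribution $P$ on $\mathbb R$, runs in time $(k/\varepsilon)^{\mathrm{poly}(1/\gamma)}$, and returns $h\in\mathcal G_k$ such that, with probability at least $0.99$,*
$$d_{\rm TV}(P,h)\le(5+\gamma)\,\mathrm{OPT}_k+\varepsilon .$$

The sample size is optimal up to a constant (Suresh et al., 2014). The theorem rests on a deterministic approximation scheme.

**Theorem 4.2.** *Given $k$ and a mixture $g$ of $n$ unit-variance Gaussians, one can compute in time $(n/\varepsilon)^{\mathrm{poly}(1/\gamma)}$ a mixture $h$ of at most $k$ unit-variance Gaussians with*
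$$d_{\rm TV}(g,h)\le(1+\gamma)\inf_f d_{\rm TV}(g,f)+\varepsilon,$$
*where $f$ ranges over all such mixtures.*

We also obtain robust model selection with no inflation of the model order. Let $k(\alpha)$ be the least $k$ with $\mathrm{OPT}_k\le\alpha$.

**Corollary 4.3.** *Given $\alpha$ and a bound $k_{\max}\ge k(\alpha)$, one can use $O(k_{\max}/\varepsilon^2)$ samples and $(k_{\max}/\varepsilon)^{\mathrm{poly}(1/\gamma)}$ time to find, with probability at least $0.9$, a number $\hat k\le k(\alpha)$ and a mixture in $\mathcal G_{\hat k}$ within $(7+\gamma)\alpha+\varepsilon$ of $P$.*

### 4.1 Analyzing the Band Algorithm

The proof of Theorem 4.2 uses four lemmas. The first says that separate witnesses, one for each gap, guarantee a single sparse generator. It loses nothing in the number of components or in the width of the band.

**Lemma 4.4 (Witnesses certify sparsity).** *Suppose that each gap defined by $t_1,\dots,t_{k'}$ has a $w$-witness. Then the support of any optimal solution of (2), apart from the index $N$, is covered by at most $k'$ pairs of consecutive indices.*

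It remains to find a narrow band that has witnesses. Fix a probability vector $\nu^*$ with support $t_1<\dots<t_{k'}$, where $k'\le k$. Put
$$f=\phi*\nu^*,\qquad \rho=\nu^*-\nu_0,\qquad F=f-g=\phi*\rho,\qquad \Delta=d_{\rm TV}(f,g).$$
We measure the local size of $F$ by
$$M=\psi*|\phi_{1-2/L}*\rho|,\qquad \psi(u)=\sqrt L\,e^{-\sqrt L|u|},$$
where the absolute value is taken pointwise. This definition runs the heat equation backwards for time $2/L$, which costs only a constant factor.

**Lemma 4.5 (Slight deconvolution).** $\|M\|_1\le C(\Delta+\delta)$.

Next, each gap of $\nu^*$ has a witness whose error is about as large as $F$ near the gap and decays away from it. Set $W=\sqrt L/\gamma$ and $K=\lceil1/\gamma\rceil$.

**Lemma 4.6 (Witnesses are local).** *Let $I_j^+=[t_j\eta-KW,\ t_{j+1}\eta+KW]$. There is a vector $\bar\nu_j$, nonpositive on gap $j$ and nonnegative elsewhere, such that $F_j=\phi*\bar\nu_j-g$ satisfies, on all of $\mathbb R$:*

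1. $\pm F_j\le(\pm F)_++C\gamma M$;
2. $|F_j(x)|\le C\,M(x)\,e^{-2\,\mathrm{dist}(x,I_j^+)/W}$;
3. $-(1+2\gamma)g\le F_j\le(1+2\gamma)f$.

For fixed $\gamma$, the function $F$ varies on the scale $1/\sqrt L$, and a witness reaches a distance of order $\sqrt L$ from its gap. A band around it is thus described by $O(L)$ numbers, each needed only to a constant fraction of their average. This leaves $2^{O(L)}$ possibilities.

**Lemma 4.7 (Few bands suffice).** *One can list, without knowing $\nu^*$, a family $\mathcal B$ of $(1/\delta)^{\mathrm{poly}(1/\gamma)}$ bands with the following property. For every $\nu^*$ as above there are $w_0,\dots,w_{k'}\in\mathcal B$ such that gap $j$ has a $w_j$-witness and*
$$c^\pm\le(1+C\gamma)\Delta+Cn\sqrt\delta .$$

Lemma 4.7 bounds the cost found in Step 1, and Lemma 4.4 converts that cost into a mixture. Appendix B contains the proofs.

## 5 Why do witnesses have negative weights?

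The natural witness is $(1-\chi)\nu_0+\chi\nu^*$, where $\chi$ is a cutoff around the gap. To make it vanish on the gap, we would take $\chi=1$ there. But the cutoffs whose effect we can compute exactly are superpositions of Gaussian bumps. These are analytic, so they cannot be constant on an interval and also decay.

We let $\chi$ exceed $1$ on the gap, which makes the witness nonpositive there. The sign count is unaffected, because an interval of nonpositive weights contributes at most one negative run.

The common variance enters through this count. The columns of $A$ can be ordered so that all its minors are positive, and our argument has no substitute for this when the variances differ.

## 6 Related Work

Daskalakis and Kamath (2014) and Suresh et al. (2014) learn univariate mixtures properly by searching over $(1/\varepsilon)^{\Theta(k)}$ candidates. Li and Schmidt (2017) obtain error $42\,\mathrm{OPT}_k+\varepsilon$ in time $(k\log\frac1\varepsilon)^{O(k^4)}+\tilde O(k/\varepsilon^2)$, and record polynomial time as an open problem. Their algorithm allows unequal variances. For a common variance, we remove the exponential dependence on $k$ and lower the constant.

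The closest work is that of Liu, Li and Moitra (2022). From a distribution $\varepsilon$-close to a $k$-mixture with arbitrary variances, they compute $\tilde O(k)$ components with error $\tilde O(\varepsilon)$ in polynomial time. We borrow their idea of localizing with Gaussian multipliers. They approximate each localized piece separately, which costs extra components. We localize only the witnesses and obtain the output from one global program.

Piecewise polynomial estimators are fast and agnostic, but improper (Chan et al., 2014; Compton and Li, 2026). The moment methods of Wu and Yang (2020) and He and Cheng (2026) are proper, but their guarantees concern well-specified mixtures with bounded means.

Sign counting goes back to Descartes' rule and the theory of total positivity (Karlin, 1968). Program (2) is a band analogue of the canonical representations of Markov and Krein, which maximize the mass at a point subject to moment constraints and interlace with every other representation (Karlin and Studden, 1966). Lemma 4.4 extends this interlacing to signed witnesses. Balanov and Bendory (2026) use sign counting to prove global convergence of population EM for common-variance mixtures. They also show that EM can be exponentially slow.

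## 7 Conclusions

Agnostic proper learning and robust model selection take polynomial time for univariate Gaussian mixtures with a common variance. Two questions remain open here: the case of unequal variances, and whether a polynomial-time algorithm can reach the factor $3$ of exhaustive minimum-distance estimation (Devroye and Lugosi, 2001).

## A Omitted details from Section 3

### A.1 Sign patterns and interval discriminators

A matrix is *strictly totally positive* if all its minors are positive. The matrix $(\phi(x_i-\theta_j))$ has this property whenever the $x_i$ and the $\theta_j$ are strictly increasing (Karlin, 1968).

Let $s_1,\dots,s_t$ be an alternating sequence of signs. A vector $y$ *weakly follows* it if $s_l\,y(j_l)\ge0$ for all $l$, for some indices $j_1<\dots<j_t$. It *strictly follows* it if these inequalities are strict. The next fact is classical. We prove the form that we need.

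**Fact A.1.** *Let $B$ be strictly totally positive and $x\ne0$. If $Bx$ weakly follows an alternating pattern, then $x$ strictly follows that pattern.*

*Proof.* Split the nonzero entries of $x$ into $r$ maximal blocks of constant sign, with signs $\xi=(\xi_1,\dots,\xi_r)$. We are done if $r>t$, or if $r=t$ and $\xi=s$. Otherwise there are $r$ consecutive indices among $j_1,\dots,j_t$ on which the pattern equals $-\xi$.

On these rows, form the $r\times r$ matrix $G$ whose $l$th column is the sum of $|x_i|B_{\cdot i}$ over the $l$th block. It is strictly totally positive by multilinearity, so $(G^{-1})_{ll'}$ has sign $(-1)^{l+l'}$. The vector $y=G\xi$ satisfies $\xi_ly_l\le0$ for all $l$. Hence
$$1=\xi_1(G^{-1}y)_1=\sum_l|(G^{-1})_{1l}|\,\xi_ly_l\le0,$$
a contradiction. ∎

*Proof of Lemma 3.1.* First suppose the variances are equal. If $\{f>g\}$ had $k+1$ connected components, then $f-g$ would weakly follow a pattern with $k+1$ plus signs. By Fact A.1, the difference of the mixing measures would have $k+1$ positive atoms, which is impossible. So $\{f>g\}$ is a union of at most $k$ intervals, and it attains the total variation distance.

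If $g$ has larger variance, it is an $L^1$ limit of finite mixtures with the variance of $f$. The identity passes to the limit. ∎

### A.2 A short grid suffices

Let $\mu_1,\dots,\mu_n$ be the means of $g$. Call an atom *near* if it is within $2R$ of some $\mu_i$. A standard Gaussian has mass at most $\delta$ outside $[-R,R]$.

**Fact A.2 (Trimming).** *Let $\nu\ge0$ be finitely supported, and suppose that $\int(g-\phi*\nu)_+$ and $\int(\phi*\nu-g)_+$ are both at most $\beta$. Delete the atoms of $\nu$ that are not near and normalize, using a unit atom at $\mu_1$ if nothing remains. The resulting mixture $h$ has $d_{\rm TV}(g,h)\le\beta+\delta(1+|\nu|)$.*

*Proof.* Let $h'$ be the deleted part of $\phi*\nu$, and let $V=\bigcup_i[\mu_i-R,\mu_i+R]$. Deletion does not increase the second integral. It increases the first by at most
$$\int\min(g,h')\le\int_{V^c}g+\int_Vh'\le\delta(1+|\nu|).$$
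If the remaining mass is at most $1$, normalizing does not increase the first integral. Otherwise it does not increase the second. After normalization, both equal $d_{\rm TV}(g,h)$. ∎

So restricting to mixtures with near atoms costs $O(\delta)$. Cut the sorted means into clusters wherever consecutive means differ by more than $6R$, and translate the clusters so that those differences become $6R$. Near atoms move with their cluster.

Both before and after this operation, the open $3R$-neighborhoods of the clusters are disjoint. Each near component has all but $\delta$ of its mass in its own neighborhood. Distances between $g$ and mixtures with near atoms therefore change by $O(\delta)$.

The means now span at most $6nR$. Translate them into $[3R,\theta_N-3R]$, with $N\eta=O(nR)$. Rounding the means of any mixture with near atoms to the grid changes it by $O(\delta)$. This gives $\nu_0$.

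## B Omitted Proofs from Section 4

### B.1 Setup

Choose $\eta$ so that $q=e^{-\eta^2/2}$ is a rational number with $O(L)$ bits. The entries of $\sqrt{2\pi}A$ are the rationals $q^{(i-j)^2}$, which have polynomial bit length. We take $\gamma$ and $\nu_0$ rational. Each step height used in B.7 is increased by a factor of at most $1+\delta$, so that it too is rational after multiplication by $\sqrt{2\pi}$. This is absorbed in the error terms. The witness programs and (2) can then be solved exactly in polynomial time.

### B.2 Basic Facts

**Fact B.1.** *For a signed measure $\zeta$ on the grid, $\|(\phi*\zeta)_+\|$ and $\int(\phi*\zeta)_+$ differ by at most $C\delta|\zeta|$.*

*Proof.* The function $(\phi*\zeta)_+$ has variation at most $\|\phi'\|_1|\zeta|$, so its Riemann sum has error $O(\eta|\zeta|)$. Its mass outside the convex hull of $X$ is $O(\delta|\zeta|)$. ∎

**Fact B.2.** *We have $M\le2$, $|F|\le CM$, and $M(x')\le e^{\sqrt L|x-x'|}M(x)$. For $0\le a\le1/L$ and all real $x,s$,*
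$$|(\phi_{1-a}*\rho)(x-s)-F(x)|\le C\big(aL+|s|\sqrt L\big)\,e^{|s|\sqrt L}\,M(x). \tag{3}$$

*Proof.* Since $|\rho|\le2$ and $L\ge8$, we have $|\phi_{1-2/L}*\rho|\le1$ pointwise. Also $\int\psi=2$, so $M\le2$. The comparison of $M(x')$ with $M(x)$ is inherited from $\psi$.

By scaling, for $v\in[1/L,2/L]$,
$$\phi_v\le C\psi,\qquad|\phi_v'|\le C\sqrt L\,\psi,\qquad|\partial_v\phi_v|\le CL\,\psi .$$
Write $\phi_{1-a}*\rho=\phi_{2/L-a}*(\phi_{1-2/L}*\rho)$. The first bound gives $|F|\le CM$. The other two give (3), by the mean value theorem applied to $\phi_{2/L-a}(u-s)-\phi_{2/L}(u)$. ∎

**Fact B.3 (Rounding).** *Fix $m$ disjoint intervals, called cells. There is an explicit family of $O(L)(C/\gamma)^m$ step functions on these cells such that every nonnegative step function $v$ on them with $\|v\|\le1/\delta$ is dominated on $X$ by a member $\hat v$ with $\|\hat v\|\le(1+2\gamma)\|v\|+\delta$.*

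*Proof.* Ignore cells that miss $X$. Choose a power of two $S$ between $\max(\|v\|,\delta)$ and twice that number. There are $O(L)$ choices. Round the contribution of each cell to $\|v\|$ up to a multiple of $\gamma S/m$, adding at most $\gamma S$ in total. The multipliers are $m$ nonnegative integers with sum at most $m/\gamma+m$, and there are at most $(C/\gamma)^m$ such tuples. ∎

### B.3 Proofs of the Main Results Given the Lemmas

*Proof of Theorem 4.2.* If $n\le k$, return $g$. Otherwise let $\Delta^*$ be the infimum in the theorem. By A.2, there is a probability vector $\nu^*$ with at most $k$ atoms and $\Delta\le\Delta^*+O(\delta)$.

For Step 1, round each term of (1) up to a multiple of $\delta$. A state records $j$, the index $t_{j+1}$, the band $w_j$, and the two accumulated costs. A transition chooses the next index and band, and checks by linear programming that the new gap has a witness. By Lemma 4.7, we may discard costs above an absolute constant. There are then $(1/\delta)^{\mathrm{poly}(1/\gamma)}$ states, and we find a sequence with
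$$\beta:=\max(c^-,c^+)\le(1+C\gamma)\Delta^*+Cn\sqrt\delta .$$

Pointwise, $\max_jw_j^\pm\le\sum_j(w_j^\pm-w_{j-1}^\pm)_+$, so $\|w^\pm\|\le\beta$. Every gap has a $w$-witness. Let $\tilde\nu$ solve (2). Since $\|A\tilde\nu\|\le\|g\|+\beta$, Fact B.1 gives $|\tilde\nu|=O(1)$. Applied again, it shows that $\int(g-\phi*\tilde\nu)_+$ and $\int(\phi*\tilde\nu-g)_+$ are at most $\beta+O(\delta)$.

Merge each pair from Lemma 4.4 into one atom, at a cost of $O(\delta)$. The atom at $\theta_N$ is not near, so Fact A.2 leaves at most $k$ components, with error $\beta+O(\delta)$. Undo the translations of A.2. Our choice of $\delta$ makes the additive terms at most $\varepsilon$. Dividing $\gamma$ by a constant finishes the proof. ∎

*Proof of Theorem 4.1.* If $\mathrm{OPT}_k\ge1/5$, any output is acceptable. Otherwise fix $f^*\in\mathcal G_k$, of variance $\sigma_*^2$, with $d_{\rm TV}(P,f^*)\le\mathrm{OPT}_k+\varepsilon\le1/2$.

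Draw $\ell=Ck/\varepsilon^2$ samples $x_i$, with empirical measure $\hat P$. Unions of $k$ intervals have VC dimension $2k$. The VC inequality $\mathbb E\|\hat P-P\|_{\mathcal A_k}=O(\sqrt{k/\ell})$ (Devroye and Lugosi, 2001) gives $\|\hat P-P\|_{\mathcal A_k}\le\varepsilon$ with probability at least $0.995$.

*Candidate variances.* The intervals of radius $2\sigma_*$ around the means of $f^*$ have total $f^*$-mass at least $0.95$. So one of them has mass at least $0.45/k$ under the measure $\min(P,f^*)$, whose density is at most $0.4/\sigma_*$. Split that interval into three parts of equal mass. The middle part has length at least $\sigma_*/(3k)$.

With probability at least $0.995$ the sample meets both outer parts, so some distance $d=|x_i-x_j|$ lies in $[\sigma_*/(3k),4\sigma_*]$. For each positive sample distance $d$, list a geometric grid of ratio $1+\varepsilon$ covering $[d/4,3kd]$. Add the value $1$ so that the list is nonempty. Some listed $\sigma$ is within a factor $1+\varepsilon$ of $\sigma_*$. Giving $f^*$ that standard deviation yields $f'\in\mathcal G_k$ with
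$$\|f'-\hat P\|_{\mathcal A_k}\le\mathrm{OPT}_k+O(\varepsilon).$$

*Convex fit.* The samples cut the line into points and open intervals. For atomless $g$, the supremum defining $\|g-\hat P\|_{\mathcal A_k}$ is attained on a union of these pieces. It depends only on their masses and can be computed by dynamic programming.

Let $r$ be $\sqrt{2\log(2/\varepsilon)}$ rounded up to a multiple of $\varepsilon$. For each listed $\sigma$, consider all mixtures of variance $\sigma^2$ with means in $\{x_i+j\varepsilon\sigma:j\in\mathbb Z,\ |j|\varepsilon\le r\}$. Among them, find $g_\sigma$ minimizing $\|g_\sigma-\hat P\|_{\mathcal A_k}$ to within $\varepsilon$. After rounding the Gaussian masses, this is a linear program with a polynomial-time separation oracle.

Consider the good value of $\sigma$. A mean of $f'$ within $r\sigma$ of a sample can be rounded to an allowed mean. Any other mean can be moved towards its nearest sample until the distance is $r\sigma$. Before and after this move, the component has mass at least $1-\varepsilon$ in the same open piece. Thus
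$$\|g_\sigma-\hat P\|_{\mathcal A_k}\le\mathrm{OPT}_k+O(\varepsilon),$$
and Lemma 3.1 gives $d_{\rm TV}(g_\sigma,f')\le2\,\mathrm{OPT}_k+O(\varepsilon)$.

*Compression and selection.* After rescaling, apply Theorem 4.2 to each $g_\sigma$ to obtain $h_\sigma\in\mathcal G_k$. For the good $\sigma$,
$$\|h_\sigma-\hat P\|_{\mathcal A_k}\le d_{\rm TV}(h_\sigma,g_\sigma)+\|g_\sigma-\hat P\|_{\mathcal A_k}\le(3+2\gamma)\mathrm{OPT}_k+O(\varepsilon).$$
Return a candidate $h$ that minimizes the left side to within $\varepsilon$. Both $h$ and $f^*$ lie in $\mathcal G_k$, so Lemma 3.1 applies whichever has the smaller variance:
$$d_{\rm TV}(h,f^*)=\|h-f^*\|_{\mathcal A_k}\le(4+2\gamma)\mathrm{OPT}_k+O(\varepsilon).$$
Add $d_{\rm TV}(f^*,P)$, and divide $\gamma$ and $\varepsilon$ by constants. ∎

*Proof of Corollary 4.3.* Draw enough samples that $\|\hat P-P\|_{\mathcal A_{k_{\max}}}\le\varepsilon$ with probability $0.99$. Use them to run Theorem 4.1 for each $k\le k_{\max}$, obtaining $h_k$. Return the first $h_k$ for which $\|h_k-\hat P\|_{\mathcal A_{k_{\max}}}$, computed to within $\varepsilon$, is at most $(5+\gamma)\alpha+3\varepsilon$.

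If the run with $k=k(\alpha)$ succeeds, its output passes this test, so $\hat k\le k(\alpha)$. Take $f^*\in\mathcal G_{k(\alpha)}$ within $\alpha+\varepsilon$ of $P$. Lemma 3.1 gives $d_{\rm TV}(h_{\hat k},f^*)\le(6+\gamma)\alpha+O(\varepsilon)$. Add $d_{\rm TV}(f^*,P)$ and rescale $\varepsilon$. ∎

### B.4 Proof of Lemma 4.4

*The optimal discriminator.* Program (2) is feasible because $\nu_0$ lies in the band, and bounded because $A$ has positive entries. Let $\tilde\nu$ be optimal. By duality there is $D\in\mathbb R^X$, the upper multipliers minus the lower multipliers, such that:

- $u=A^\top D$ satisfies $u(i)\ge\mathbf 1[i=N]$, with equality on the support of $\tilde\nu$;
- $A\tilde\nu=g+w^+$ wherever $D>0$, and $A\tilde\nu=g-w^-$ wherever $D<0$.

In particular $D\ne0$, $u\ge0$, and $u$ vanishes on $S=\mathrm{supp}(\tilde\nu)\setminus\{N\}$. Assume $S\neq\emptyset$, since otherwise there is nothing to prove.

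Cover $S$ greedily from the right. Let $i_1=\max S$ and $i_{j+1}=\max\{i\in S:i<i_j-1\}$, ending with $i_m$. For $1\le j\le m$, define the integer intervals
$$B_0=\{N\},\qquad B_j=\{i_j-1,i_j\},\qquad J_j=[\,i_j,\ \min B_{j-1}].$$
The pairs $B_1,\dots,B_m$ cover $S$, and the intervals $J_1,\dots,J_m$ are disjoint. We show that each $J_j$ contains one of $t_1,\dots,t_{k'}$, which gives $m\le k'$.

*Counting signs.* Suppose instead that $J_j$ lies inside a gap $I$, with witness $\bar\nu$. Put $d=\bar\nu-\tilde\nu$. Then $d\le0$ on $I$, and $d\ne0$ because $d(i_j)<0$. Every negative entry of $d$ lies in $I\cup B_0\cup\dots\cup B_m$.

Read $u$ from right to left at the indices
$$N,\ i_1,\ i_1-1,\ i_2,\ i_2-1,\ \dots,\ i_m,\ i_m-1 .$$
It weakly follows the pattern $+,-,+,\dots,-,+$. If $i_m=1$, omit the last index and sign.

By Fact A.1 applied to $A^\top$, the discriminator $D$ strictly follows this pattern. Since $\bar\nu$ lies in the band, $Ad\le0$ wherever $D>0$, and $Ad\ge0$ wherever $D<0$. So $Ad$ weakly follows the opposite pattern. By Fact A.1 applied to $A$, the vector $d$ strictly follows that opposite pattern.

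We obtain indices $n_0>n_1>\dots>n_m$ in $I\cup B_0\cup\dots\cup B_m$, with a positive entry of $d$ strictly between any two of them. When $i_m=1$, we take $n_m=0\in B_m$.

Each $B_l$ contains at most one of these indices. The same is true of $I\cup B_{j-1}\cup B_j$, because it is an interval whose interior points lie in $I$. The remaining sets $B_l$ number $m-1$. This leaves room for only $m$ of the $m+1$ indices, a contradiction. ∎

### B.5 Proof of Lemma 4.5

Put $b=1/L$. The map $z\mapsto\phi_z$ extends holomorphically to $\mathrm{Re}\,z>0$ with values in $L^1$. It satisfies $\phi_z*\phi_{z'}=\phi_{z+z'}$ and $\|\phi_z\|_1=(|z|/\mathrm{Re}\,z)^{1/2}$. On the strip $\frac12\le\mathrm{Re}\,z\le1+b$, the function
$$\Psi(z)=\Big(\frac{b}{1+2b-z}\Big)^{1/2}\phi_z*\rho$$
is therefore holomorphic and bounded.

On the right edge, $\phi_z*\rho=\phi_{z-1}*F$ and $|1+2b-z|=|z-1|$, so $\|\Psi(z)\|_1\le\|F\|_1=2\Delta$. On the left edge, $|1+2b-z|\ge|z|$, so $\|\Psi(z)\|_1\le2\sqrt{2b}\le2$.

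Apply Hadamard's three-lines theorem at $z=1-2b$, where the prefactor equals $\frac12$. With $\lambda=3b/(\frac12+b)\le6/L$,
$$\|\phi_{1-2b}*\rho\|_1\le2(2\Delta+\delta)^{1-\lambda}2^\lambda\le2(2\Delta+\delta)(2/\delta)^{6/L}=2e^6(2\Delta+\delta).$$
Since $\int\psi=2$, the lemma follows. ∎

### B.6 Proof of Lemma 4.6

Write $p=t_j\eta$ and $r=t_{j+1}\eta$. The function $\chi_0=\mathbf 1_{I_j^+}*\phi_{W^2}$ is symmetric about $(p+r)/2$ and decreases away from that point. It is at most $1$, and $\chi_0(p)\ge1-1/K^2\ge1-\gamma$ by Chebyshev's inequality. Hence $\chi=\chi_0/\chi_0(p)$ is at least $1$ on $[p,r]$, at most $1$ outside $(p,r)$, and between $0$ and $1+2\gamma$ everywhere.

Define
$$\bar\nu_j=\nu_0+\chi\rho=(1-\chi)\nu_0+\chi\nu^*.$$
It has the required signs because $\nu^*$ vanishes on the gap. Its error is $F_j=\phi*(\chi\nu^*)-\phi*(\chi\nu_0)$, which gives claim 3.

Let $a=1/(1+W^2)$, so that $aL\le\gamma^2$ and $\sqrt a\ge1/(2W)$. Completing the square gives
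$$\phi(x-\theta)\,\phi_{W^2}(\theta-y)=\phi_{1/a}(x-y)\,\phi_{1-a}\big(x-a(x-y)-\theta\big).$$
Integrate against $\rho(d\theta)$ and over $y\in I_j^+$, and substitute $z=\sqrt a\,(x-y)$. With $Z=\sqrt a\,(x-I_j^+)$,
$$F_j(x)=\frac1{\chi_0(p)}\int_Z\phi(z)\,(\phi_{1-a}*\rho)(x-\sqrt a\,z)\,dz .$$
By (3), the last factor differs from $F(x)$ by at most $C\gamma(1+|z|)e^{|z|}M(x)$. Thus $F_j(x)=\kappa F(x)+O(\gamma M(x))$ for some $\kappa\in[0,1+2\gamma]$. Together with $|F|\le CM$, this proves claim 1.

Every $z\in Z$ has $|z|\ge t:=\mathrm{dist}(x,I_j^+)/(2W)$. Therefore
$$|F_j(x)|\le CM(x)\int_{|z|\ge t}\phi(z)(1+|z|)e^{|z|}\,dz\le CM(x)e^{-4t},$$
which is claim 2. ∎

### B.7 Proof of Lemma 4.7

Divide the line into *windows* $[lW,(l+1)W)$, $l\in\mathbb Z$. Call a window *active* if it or an adjacent window contains an atom of $\nu^*$. There are at most $3k$ active windows. Let $U_j=[y_j,y_j')$ be the union of the windows that meet $[t_j\eta-2KW,\ t_{j+1}\eta+2KW]$. Both endpoints are nondecreasing in $j$.

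We bound $F_j$ accurately on $U_j$ and coarsely outside it. We will use $\delta\|1\|=O(n\sqrt\delta)$. We will also use $\|M\|\le C\|M\|_1\le C(\Delta+\delta)$, which follows from Fact B.2 and Lemma 4.5.

*The main part.* We define functions $H^\pm$ that do not depend on $j$. Divide each active window into $\lceil L/\gamma^2\rceil$ equal cells, each of length at most $\gamma/\sqrt L$. On each cell, take the supremum of the right side of claim 1 of Lemma 4.6. By Fact B.2 with $a=0$, the resulting step function is still at most $(\pm F)_++C\gamma M$, with a larger constant. Round it by Fact B.3, window by window, to obtain $H^\pm$.

On inactive windows, set $H^+=0$ and $H^-=(1+2\gamma)g$. There $(1+2\gamma)f\le(1+2\gamma)\phi(W)\le\delta$, and so $g\le(-F)_++\delta$.

Claims 1 and 3 give $\pm F_j\le\delta+H^\pm$ on $X$ for every $j$. Since $\int(\pm F)_+=\Delta$, Fact B.1 gives
$$\|H^\pm\|\le(1+C\gamma)\Delta+Cn\sqrt\delta. \tag{4}$$

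*The tails.* For $x\notin U_j$, we have $\mathrm{dist}(x,I_j^+)\ge KW+\min(|x-y_j|,|x-y_j'|)$. Also $e^{-2K}\le\gamma$. So claim 2 gives $|F_j|\le\tau_{y_j}+\tau_{y_j'}$ outside $U_j$, where
$$\tau_y(x)=C\gamma\,M(x)\,e^{-2|x-y|/W}.$$

Fix $y\in W\mathbb Z$. For $0\le l\le\lceil L\rceil$, divide each of the two windows at distance $lW$ from $y$ into $\lceil Le^{-l}/\gamma\rceil$ equal cells. This makes $O(L/\gamma)$ cells in all. Beyond them, $\tau_y\le C\gamma e^{-2L}\le\delta/2$.

A cell $Q$ at level $l$ has length $|Q|$ between $1/(2\sqrt L)$ and $e^l/\sqrt L$. The lower bound implies $\|\mathbf 1_Q\|\le2|Q|$ and, by Fact B.2, $\sup_QM\le C\sqrt L\int_QM$. Hence
$$\|\mathbf 1_Q\|\,\sup_Q\tau_y\le C\gamma e^{-l}\int_QM .$$
Take the supremum of $\tau_y$ on each cell and round by Fact B.3 to obtain $\hat\tau_y$. Then $\tau_y\le\hat\tau_y+\delta/2$ on $X$.

Each window is at level $l$ for exactly two values of $y$. Summing over the set $Y$ of at most $2k+2$ endpoints $y_j,y_j'$ gives
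$$\sum_{y\in Y}\|\hat\tau_y\|\le C\gamma\|M\|_1+Ck\delta\le C\gamma\Delta+Cn\sqrt\delta. \tag{5}$$

*The bands and their cost.* Set
$$w_j^\pm=\delta+H^\pm\mathbf 1_{U_j}+\hat\tau_{y_j}+\hat\tau_{y_j'}. \tag{6}$$
Then $\bar\nu_j$ is a $w_j$-witness for gap $j$.

The endpoints are nondecreasing, so each point enters $U_j$ at most once as $j$ increases. Each $y\in Y$ becomes the left endpoint at most once and the right endpoint at most once. Since the positive part is subadditive,
$$c^\pm\le\delta\|1\|+\|H^\pm\|+2\sum_{y\in Y}\|\hat\tau_y\|.$$
Inequalities (4) and (5) give the claimed bound.

*Counting.* No atom of $\nu^*$ lies inside gap $j$, so $U_j$ contains only $O(K)$ active windows. The band (6) is therefore determined by $g$ and the following data:

- the two endpoints of $U_j$ and the positions of its active windows, each chosen from $O(n+K)$ possibilities;
- for each of these windows, two members of the family in Fact B.3, on $O(L/\gamma^2)$ cells;
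- for each endpoint, one member of the family in Fact B.3, on $O(L/\gamma)$ cells.

Let $\mathcal B$ consist of all bands specified in this way. It does not depend on $\nu^*$, and its size is at most
$$(n+K)^{O(K)}\,(C/\gamma)^{O(KL/\gamma^2)}=(1/\delta)^{\mathrm{poly}(1/\gamma)}.\qquad∎$$
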